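# A Necessary and Sufficient Condition on the Viscosity Term for Approximating Common Solutions of Variational Inclusions, Equilibrium Problems, and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Plubtieng and Sriprad in a real Hilbert space, with the contraction $f$ and the strongly positive operator $B$ replaced by arbitrary Lipschitz mappings. The nonexpansive mappings are assumed to converge pointwise to a mapping whose fixed points are their common fixed points, and the parameters satisfy standard conditions. We prove that all bounded orbits, for all such data, converge strongly to the unique solution of the associated variational inequality if and only if $B-\gamma f$ is strictly pseudomonotone and a mean inequality holds along rotations. Whether all orbits are bounded is decided by the sign of a growth index, unless this index is zero. The criterion admits nonlinear viscosity terms for which $B-\gamma f$ is not monotone.

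## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $F:C\times C\to\mathbb R$, $A:H\to H$ and $M:H\to2^H$, the solution sets of the equilibrium problem and of the variational inclusion are

$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad I(A,M)=\{x\in H:0\in Ax+Mx\}.$$

We write $\operatorname{Fix}S$ for the fixed point set of a mapping $S$. For nonexpansive mappings $S_n:H\to H$, we seek a point of

$$\Omega=\bigcap_{n}\operatorname{Fix}S_n\cap EP(F)\cap I(A,M).$$

Moudafi [1] proposed selecting a fixed point of a nonexpansive mapping $S$ by means of a $\beta$-contraction $f$. Marino and Xu [2] considered the more general iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n,$$

where $B$ is bounded, linear and strongly positive with coefficient $\bar\gamma$, and

$$0<\gamma<\bar\gamma/\beta.\tag{1.1}$$

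Plubtieng and Punpaeng [3] added an equilibrium problem. Peng et al. [4] added a variational inclusion as well, in the case $B=I$. Plubtieng and Sriprad [5] combined these methods in the scheme

$$\begin{aligned}
&u_n\in C,\qquad F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
&y_n=(I+\lambda_nM)^{-1}(u_n-\lambda_nAu_n),\\
&x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)S_ny_n,
\end{aligned}\tag{1.2}$$

with $C=H$ and constant $\lambda_n$. The hypotheses of their Theorem 3.2 include (1.1), bounded variation of $\{\alpha_n\}$ and $\{r_n\}$, and the condition of Aoyama et al. [6],

$$\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty\quad\text{for every bounded }D\subset H.\tag{1.3}$$

Its conclusion is strong convergence to the unique solution of

$$z\in\Omega,\qquad\langle(B-\gamma f)z,q-z\rangle\ge0\quad\forall q\in\Omega.\tag{1.4}$$

The assumptions on $f$ and $B$ have been relaxed in several ways. Suzuki [7] treated Meir–Keeler contractions, and Kohlenbach and Pinto [8] made his argument quantitative. Nonlinear strongly monotone $B$ occur in Yamada [9], Tian [10], and Aoyama and Kimura [11]. Ceng et al. [12] allowed any Lipschitz $f$ under a restriction of type (1.1). Ogura and Yamada [13] treated gradients of convex functions in finite dimensions. Recently, Sulaver [14] weakened the parameter conditions for countable families, again with a contraction. All these results are sufficient conditions, and in all of them the operator in (1.4) is monotone.

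This leads us to ask exactly which viscosity terms make (1.2) converge. We let $f,B:H\to H$ be arbitrary Lipschitz mappings and $\gamma>0$. The remaining data are called *admissible* if the following conditions hold.

- **(D1)** $F$ satisfies (A1)–(A4) of Section 2, $A$ is $\alpha$-inverse-strongly monotone, $M$ is maximal monotone, and $\Omega\neq\emptyset$.
- **(D2)** The $S_n$ are nonexpansive and converge pointwise to a mapping $S$ with $\operatorname{Fix}S=\bigcap_n\operatorname{Fix}S_n$.
- **(D3)** $\inf r_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$.
- **(D4)** $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $|\alpha_{n+1}-\alpha_n|\le\varepsilon_n\alpha_n+\varepsilon_n'$ for nonnegative sequences with $\varepsilon_n\to0$ and $\sum\varepsilon'_n<\infty$.

These include all data of [5] except the endpoint $\lambda=2\alpha$, where the theorem of [5] fails (Remark 3.8). The form of (D4) is taken from Cho, Kang and Zhou [15]. A sequence $\{x_n\}$ generated by (1.2) is called an *orbit*.

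We call $\{v_n\}\subset H$ a *rotation sequence* of radius $\rho>0$ if $\|v_n\|=\rho$ for all $n$ and

$$v_{n+1}-Qv_n\rightharpoonup0$$

for some orthogonal operator $Q$ on $H$ with $\operatorname{Fix}Q=\{0\}$. Our condition involves only $\gamma f$ and $B$.

**(R)** For every $c\in H$ and every rotation sequence $\{v_n\}$, the limit

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\big\langle\gamma f(c+v_n)-B(c+v_{n+1}),\,v_{n+1}\big\rangle\tag{1.5}$$

is negative whenever it exists.

We prove that all bounded orbits, for all admissible data, converge strongly to the unique solution of (1.4) if and only if (R) holds and $B-\gamma f$ is strictly pseudomonotone (Theorem 3.2). Orbits are always bounded when $C$ is bounded. In general, Theorem 3.3 decides boundedness apart from one borderline case. The sufficiency statements apply in particular under (1.3). The necessity of (R) refers to the class (D2), and we do not claim it for the smaller class defined by (1.3).

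The proof combines the following classical tools: asymptotic centers [16], the isometric behavior of nonexpansive mappings on recurrent orbits [17], and the construction of invariant measures from empirical averages [18].

## 2. Preliminaries

A mapping $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. A mapping $G$ is *strictly pseudomonotone* if, for $x\ne y$,

$$\langle Gy,x-y\rangle\ge0\quad\Longrightarrow\quad\langle Gx,x-y\rangle>0.$$

The conditions on the bifunction are the usual ones. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [19] and [20, Proposition 26.1]). *Assume (D1). The first line of (1.2) has a unique solution $u_n=T_{r_n}x_n$. For $r>0$, the mapping $T_r$ is firmly nonexpansive and $\operatorname{Fix}T_r=EP(F)$. For $0<\lambda<2\alpha$, the mapping $W_\lambda=(I+\lambda M)^{-1}(I-\lambda A)$ is nonexpansive, $\operatorname{Fix}W_\lambda=I(A,M)$, and*

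$$\|W_\lambda x-q\|^2\le\|x-q\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-W_\lambda x\|^2\qquad(q\in I(A,M)).$$

We also use the known fact that $\|x-T_rx\|$ and $\|x-W_\lambda x\|$ are nondecreasing in $r$ and $\lambda$. Indeed, let $d,d'$ be the residuals for parameters $t<t'$. Monotonicity of $F$, or of $M$, gives $\langle d/t-d'/t',d-d'\rangle\le0$. Hence $(\|d\|/t-\|d'\|/t')(\|d\|-\|d'\|)\le0$, and so $\|d\|\le\|d'\|$.

**Lemma 2.2** (see [20, 21]). *Let $T:H\to H$ be nonexpansive. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$. If $\operatorname{Fix}T\ne\emptyset$, then $N^{-1}\sum_{k<N}T^kx$ converges weakly to a fixed point of $T$ for every $x$.*

An interval will always mean a finite set of consecutive integers.

**Lemma 2.3** (see [18]). *Let $\sigma$ be a continuous self-mapping of a compact metric space, let $\xi_{n+1}=\sigma\xi_n$, and let $J_i$ be intervals with $|J_i|\to\infty$. Along a subsequence, the measures $|J_i|^{-1}\sum_{n\in J_i}\delta_{\xi_n}$ converge weakly to a $\sigma$-invariant probability measure $\nu$. Almost every point $\xi$ is recurrent, that is, $\sigma^{N_j}\xi\to\xi$ for some $N_j\to\infty$. For continuous $g$, the averages $N^{-1}\sum_{k<N}g\circ\sigma^k$ converge almost everywhere to a function with integral $\int g\,d\nu$.*

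**Lemma 2.4.** *Under (D4) there are numbers $\theta_k\to0$ with the following property. If $K\ge0$ and $\sum_{n\in J}b_n\le K$ for every interval $J\subset[k,l)$, then*

$$\sum_{n=k}^{l-1}\alpha_nb_n\le K\theta_k\Big(1+\sum_{n=k}^{l-1}\alpha_n\Big).$$

*Proof.* Let $N(t)$ be the number of maximal intervals in $\{n\in[k,l):\alpha_n>t\}$. Then

$$\sum_{n=k}^{l-1}\alpha_nb_n=\int_0^\infty\sum_{k\le n<l,\ \alpha_n>t}b_n\,dt\le K\int_0^\infty N(t)\,dt\le K\Big(\alpha_k+\sum_{n=k}^{l-1}|\alpha_{n+1}-\alpha_n|\Big).$$

Take $\theta_k=\alpha_k+\sup_{n\ge k}\varepsilon_n+\sum_{n\ge k}\varepsilon_n'$. □

For unit vectors $e,e'$ there is an orthogonal operator $R(e,e')$ that sends $e$ to $e'$ and satisfies $\|R(e,e')-I\|=\|e-e'\|$. It is a plane rotation, or $\pm I$ if $e'=\pm e$.

**Lemma 2.5.** *Let $\{v_n\}$ be a rotation sequence of radius $\rho$ with operator $Q$. Then $N^{-1}\sum_{n\le N}v_n\rightharpoonup0$. Moreover, there are orthogonal operators $O_n$ such that $O_nQv_n=v_{n+1}$ and $O_n\to I$ pointwise.*

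*Proof.* Every weak cluster point of the averages is fixed by $Q$, which proves the first assertion.

Put $d_n=v_{n+1}-Qv_n$ and $\eta_n=(\sum_i2^{-i}|\langle d_i,d_n\rangle|)^{1/2}$. Then $\eta_n\to0$. If $\|d_n\|\le\eta_n$, let $O_n=R(Qv_n/\rho,v_{n+1}/\rho)$, so that $\|O_n-I\|\le\eta_n/\rho$. Otherwise let $O_n$ be the reflection in $d_n^\perp$. This reflection sends $Qv_n$ to $v_{n+1}$, fixes the vectors orthogonal to all $d_i$, and satisfies

$$\|O_nd_i-d_i\|=2|\langle d_i,d_n\rangle|/\|d_n\|\le2^{i+1}\eta_n.$$

Thus $O_n\to I$ on a dense subspace, and hence on $H$. □

## 3. Main Results

In this section $L\ge1$ is a Lipschitz constant for both $\gamma f$ and $B$. We put

$$\Phi(x,w)=\gamma f(x)-Bw,\qquad G=B-\gamma f.$$

For an orbit with admissible data, let $w_n=S_ny_n$ and $\Phi_n=\Phi(x_n,w_n)$. Then $x_{n+1}=w_n+\alpha_n\Phi_n$. The set $\Omega$ is closed and convex. For $q\in\Omega$ and $\kappa=1-\sup\lambda_n/(2\alpha)>0$, Lemma 2.1 gives

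$$\|w_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2-\kappa\|u_n-y_n\|^2.\tag{3.1}$$

Consequently,

$$\|x_{n+1}-q\|\le\|x_n-q\|+\alpha_n\|\Phi_n\|,\tag{3.2}$$

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2\alpha_n\langle\Phi_n,x_{n+1}-q\rangle.\tag{3.3}$$

If $\{w_n\}$ is bounded, then $\|x_{n+1}\|\le\text{const}+L\alpha_n\|x_n\|$, so the orbit is bounded. This is the case whenever $C$ is bounded.

All counterexamples in Theorems 3.1–3.3 use $C=H$, $F=0$, $A=0$, $M=0$ and $r_n=\lambda_n=\alpha=1$. For these data, $w_n=S_nx_n$.

We first show that (R) is exactly what forces bounded orbits to approach $\Omega$ in norm.

**Theorem 3.1.** *Let $f,B:H\to H$ be Lipschitz and let $\gamma>0$.*

1. *If (R) holds, then for all admissible data every bounded orbit is relatively compact, and its cluster points belong to $\Omega$.*
2. *If (R) fails, then there are admissible data, with $\{\alpha_n\}$ nonincreasing and $\Omega$ a singleton $\{c\}$, that have a bounded orbit with $\inf_n\|x_n-c\|>0$.*

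*Proof.* (1) Let $\{x_n\}$ be a bounded orbit, and choose $K>0$ with $\|\Phi_n\|\le K$ for all $n$.

*Step 1: a subsequence of maximal radius.* Call a sequence of indices $n_j\to\infty$ *settled* if $x_{n_j}\rightharpoonup x$ and $\|x_{n_j}\|^2\to a$ for some $x$ and $a$. Its *center* is $c'=P_\Omega x$, where $P_\Omega$ is the metric projection. Its *radius* is $\rho'=\lim_j\|x_{n_j}-c'\|$. For $q\in\Omega$,

$$\lim_j\|x_{n_j}-q\|^2=a-\|x\|^2+\|x-q\|^2\ge\rho'^2+\|q-c'\|^2.\tag{3.4}$$

Closed balls in the closed span of the orbit are weakly compact and weakly metrizable. Hence the pairs $(x,a)$ that arise in this way form a nonempty compact set, with the weak topology in the first variable. On this set the function

$$\rho'^2=\inf_{q\in\Omega}\big(a-2\langle x,q\rangle+\|q\|^2\big)$$

is upper semicontinuous. There is therefore a settled sequence $\{l_j\}$ of maximal radius $\rho$.

If $\rho=0$, every subsequence of the orbit has a further subsequence converging strongly to a point of $\Omega$, as required. Suppose that $\rho>0$. After translating all the data, we may assume that the center of $\{l_j\}$ is $0\in\Omega$. Put $t_n=\langle\Phi_n,x_{n+1}\rangle$ and $b=\sup|t_n|$.

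*Step 2: long intervals near the sphere.* We construct intervals $J_i$ with $\min J_i\to\infty$ and $|J_i|\to\infty$ such that

$$\max_{n\in J_i}\big|\|x_n\|-\rho\big|\to0,\qquad\liminf_i\frac1{|J_i|}\sum_{n\in J_i}t_n\ge0,\tag{3.5}$$

$$\liminf_i\min_{n\in J_i}\|x_n-q\|\ge\rho\qquad\forall q\in\Omega.\tag{3.6}$$

Fix $i$, and put $s=1/i$ and $\delta=((\rho+Ks)^2-\rho^2)^{1/2}\ge Ks$. For large $j$ choose $k_j<l_j$ so that $k_j\to\infty$ and $\sum_{k_j\le n<l_j}\alpha_n\to s$.

Suppose that indices $n_j\in[k_j,l_j]$ are settled along a subsequence, with center $c'$. Their radius is at most $\rho$. By (3.4) and (3.2),

$$\rho^2+\|c'\|^2\le\lim_j\|x_{l_j}-c'\|^2\le(\rho+Ks)^2.$$

Thus $\|c'\|\le\delta$, and $\lim\|x_{n_j}\|\le\rho+\delta$ along that subsequence. On the other hand, (3.2) with $q=0$ gives $\liminf\|x_{n_j}\|\ge\rho-Ks$. It follows that, for large $j$,

$$\big|\|x_n\|-\rho\big|\le2\delta\qquad(k_j\le n\le l_j).\tag{3.7}$$

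Pass to a subsequence for which $\{k_j\}$ is settled, with center $c'$. Summing (3.3) with $q=c'$ gives

$$\|x_{l_j}-c'\|^2-\|x_{k_j}-c'\|^2\le2\sum_{k_j\le n<l_j}\alpha_n(t_n+K\delta).$$

The left side has a nonnegative limit, by (3.4) and the maximality of $\rho$. Hence

$$\liminf_j\sum_{k_j\le n<l_j}\alpha_n(t_n+2K\delta)\ge K\delta s>0.\tag{3.8}$$

For large $j$, some interval $J\subset[k_j,l_j)$ with $|J|\ge i$ must satisfy $\sum_J(t_n+2K\delta)\ge0$. Otherwise all interval sums would be at most $i(b+2K\delta)$, and Lemma 2.4 would contradict (3.8).

Let $J_i$ be such an interval for an index $j=j(i)\ge i$ so large that (3.7) holds, $k_j\ge i$, and $\sum_{k_j\le n<l_j}\alpha_n\le2/i$. Since $\delta\to0$ as $i\to\infty$, we obtain (3.5). For $n\in J_i$, inequality (3.2) gives $\|x_n-q\|\ge\|x_{l_{j(i)}}-q\|-2K/i$. Together with (3.4), this proves (3.6).

*Step 3: an orthogonal operator.* Let $D$ be a closed ball about $0$ in the closed span of the orbit, containing the orbit and of radius at least $\rho$. Let $d$ metrize its weak topology. Consider the shift on $(D\times[-b,b])^{\{0,1,\dots\}}$ and the points

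$$\xi_n=\big((x_{n+k},t_{n+k})\big)_{k\ge0}.$$

Let $J_i'$ be $J_i$ without its last $\lfloor|J_i|^{1/2}\rfloor$ elements. Apply Lemma 2.3 to the $J_i'$ and pass to the subsequence it provides. Write points of the product space as $\xi=((p_k,\tau_k))_{k\ge0}$. By (3.5), the limit measure satisfies $\int\tau_0\,d\nu\ge0$.

Each $\xi\in\operatorname{supp}\nu$ is a limit of points $\xi_{n_i}$ with $n_i\in J_i'$. For each fixed $k$ we then have

$$x_{n_i+k}\rightharpoonup p_k,\qquad\|x_{n_i+k}\|\to\rho,\qquad t_{n_i+k}\to\tau_k.\tag{3.9}$$

Since $x_{n+1}-w_n\to0$, inequality (3.1) with $q=0$ shows that $x_n-u_n\to0$ and $u_n-y_n\to0$ along $n=n_i+k$. By monotonicity of the residuals and Lemma 2.2, applied to $T_{\inf r_n}$ and $W_{\inf\lambda_n}$, we get

$$p_k\in EP(F)\cap I(A,M).\tag{3.10}$$

Along the same indices,

$$\|x_{n+1}-Sp_k\|\le K\alpha_n+\|y_n-p_k\|+\|S_np_k-Sp_k\|\le\|x_n-p_k\|+o(1).$$

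Squaring and using (3.9), we obtain

$$\|p_{k+1}-Sp_k\|^2\le\|p_{k+1}\|^2-\|p_k\|^2.$$

The right side is a bounded Borel function of $\xi$, and its integral is zero by invariance. Thus, almost everywhere,

$$p_{k+1}=Sp_k,\qquad\|p_k\|=\|p_0\|\qquad(k\ge0).\tag{3.11}$$

By Lemma 2.3 we can fix a recurrent point $\xi\in\operatorname{supp}\nu$ that satisfies (3.11) and for which

$$\ell=\lim_N\frac1N\sum_{k<N}\tau_k$$

exists and is nonnegative. Recurrence gives $N_j\to\infty$ with $p_{N_j}\rightharpoonup p_0$. The norms are equal, so $p_{N_j}\to p_0$ strongly.

For each $k$, the sequence $\|p_{k+l}-p_l\|$ is nonincreasing in $l$ and tends to $\|p_k-p_0\|$ along $l=N_j$. It is therefore constant, and $\langle p_{k+1},p_{l+1}\rangle=\langle p_k,p_l\rangle$ for all $k,l$. Hence $Qp_k=p_{k+1}$ defines a linear isometry of $E=\overline{\operatorname{span}}\{p_k\}$. Its range is closed and contains $p_0=\lim p_{N_j}$, so it is onto.

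By von Neumann's ergodic theorem, the averages of $\{p_k\}$ converge to a vector $\bar p$, which is the projection of every $p_k$ onto $\operatorname{Fix}Q$. By (3.10), (3.11), Lemma 2.2 and (D2), we have $\bar p\in\Omega$. Now (3.6) and (3.9), with $q=\bar p$, give $2\langle p_k,\bar p\rangle\le\|\bar p\|^2$. Averaging over $k$ yields $\bar p=0$. Thus $Q$ has no nonzero fixed vector in $E$. Setting $Q=-I$ on $E^\perp$, we obtain an orthogonal operator on $H$ with $\operatorname{Fix}Q=\{0\}$.

*Step 4: a rotation sequence.* Write $\hat x=\rho x/\|x\|$. By (3.9), for each $j$ there is an index $n$ such that, for $0\le k<N_j$,

$$d(\hat x_{n+k},p_k)<1/j,\qquad\big|\langle\Phi(\hat x_{n+k},\hat x_{n+k+1}),\hat x_{n+k+1}\rangle-\tau_k\big|<1/j.$$

Call $(\hat x_n,\dots,\hat x_{n+N_j-1})$ the $j$th block. Form $\{v_n\}$ by writing down the $j$th block $jN_{j+1}$ times, successively for $j=1,2,\dots$

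Let $k(n)$ be the position of $v_n$ in its block, counted from zero. Then $v_n-p_{k(n)}\rightharpoonup0$. The vector $p_{k(n+1)}-Qp_{k(n)}$ is zero except at the end of a block, where it equals $p_0-p_{N_j}$. Hence $v_{n+1}-Qv_n\rightharpoonup0$.

The mean of $\langle\Phi(v_n,v_{n+1}),v_{n+1}\rangle$ over any copy of the $j$th block differs from $N_j^{-1}\sum_{k<N_j}\tau_k$ by $O(1/j+1/N_j)$. The block containing position $N$ has length $o(N)$. So the limit (1.5), with $c=0$, exists and equals $\ell\ge0$. This contradicts (R).

(2) Suppose that (1.5) exists and is nonnegative for some $c$ and some rotation sequence $\{v_n\}$, with radius $\rho$ and operator $Q$. By translation we may assume that $c=0$. Put

$$e_n=v_n/\rho,\qquad b_n=\langle\Phi(v_n,v_{n+1}),e_{n+1}\rangle,\qquad\delta_j=2^{-j}.$$

Let $K$ bound $\|\Phi(x,w)\|$ for $\|x\|,\|w\|\le\rho+2$. The averages of $\{b_n\}$ converge to some $\bar b\ge0$, so

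$$\max_{n\le N}\Big|\sum_{i\le n}(b_i-\bar b)\Big|=o(N).$$

We can therefore choose $0=N_0<N_1<\cdots$, with $N_j\ge2N_{j-1}$, such that $I_j=(N_{j-1},N_j]$ and $h_j=1/(20L|I_j|)$ satisfy

$$Kh_j\le\delta_j,\qquad h_j\sum_{n\in J}b_n\ge-\delta_j/4\quad\text{for every interval }J\subset I_j.\tag{3.12}$$

Set $\alpha_n=h_j$ for $n\in I_j$. This sequence is nonincreasing and satisfies (D4).

Let $P_j$ be the projection onto the closed ball of radius $\rho+\delta_j$ about $0$, and take $O_n$ from Lemma 2.5. Starting from $x_1=(\rho+\delta_1)e_1$, we define the mappings together with the orbit. For $n\in I_j$, put

$$R_n=R(x_n/\|x_n\|,e_n),\qquad S_n=O_nQR_nP_j.$$

Each $S_n$ is nonexpansive, and $w_n=a_ne_{n+1}$ with $a_n=\min\{\|x_n\|,\rho+\delta_j\}$. We claim that

$$\|x_{n+1}\|\ge\rho+\delta_j/2,\qquad\|x_{n+1}-v_{n+1}\|\le2\delta_j\qquad(n\in I_j).\tag{3.13}$$

In particular, the construction is well defined.

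Let $n\in I_j$, and assume the claim for all smaller indices. For $i\in I_j$ with $i\le n$, we then have $\|x_i-v_i\|\le4\delta_j$ and $\|w_i-v_{i+1}\|\le\delta_j$. The second inequality in (3.13) follows from $Kh_j\le\delta_j$. Moreover,

$$\|x_{i+1}\|\ge\langle x_{i+1},e_{i+1}\rangle\ge a_i+h_j(b_i-5L\delta_j).\tag{3.14}$$

At the first index of $I_j$ we have $a_i=\rho+\delta_j$. Let $k\le n$ be the last index in $I_j$ with this property. Then $a_i=\|x_i\|$ for $k<i\le n$. Summing (3.14) from $k$ to $n$ and using (3.12), we obtain

$$\|x_{n+1}\|\ge\rho+\delta_j-\delta_j/4-\delta_j/4.$$

This proves (3.13).

The orbit is thus bounded, $\|x_n\|\ge\rho$, and $\|R_n-I\|\to0$. Hence $S_n\to S=QP$ pointwise, where $P$ projects onto the closed ball of radius $\rho$ about $0$. A fixed point of $S$ lies in this ball and is fixed by $Q$, so it is zero. Since $S_n0=0$, condition (D2) holds and $\Omega=\{0\}$. □

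We can now state and prove the main theorem.

**Theorem 3.2.** *Let $H$ be a real Hilbert space, let $f,B:H\to H$ be Lipschitz, and let $\gamma>0$. The following statements are equivalent.*

(a) *For all admissible data and every bounded orbit of (1.2), the variational inequality (1.4) has exactly one solution $z$, and $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to $z$.*

(b) *Condition (R) holds and $B-\gamma f$ is strictly pseudomonotone.*

*Proof.* Assume (b), and let $\{x_n\}$ be a bounded orbit. By Theorem 3.1 it is relatively compact, and its cluster set $Z$ lies in $\Omega$. By (3.1), $\|w_n-x_n\|\le2\operatorname{dist}(x_n,\Omega)\to0$. Therefore

$$\Phi_n+Gx_{n+1}\to0.\tag{3.15}$$

The closed convex hull $Y$ of $Z$ is a compact subset of $\Omega$. Schauder's theorem, applied to $P_Y(I-G)$, gives $z\in Y$ with $\langle Gz,x-z\rangle\ge0$ for all $x\in Y$. By strict pseudomonotonicity, $\langle Gx,x-z\rangle>0$ for $x\in Z\setminus\{z\}$.

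Let $\eta>0$. By compactness and (3.15), there is $\varepsilon>0$ such that $\langle\Phi_n,x_{n+1}-z\rangle\le-\varepsilon$ for all large $n$ with $\|x_{n+1}-z\|\ge\eta$. Thus (3.3) gives, for large $n$,

$$\|x_{n+1}-z\|^2\le\max\{\eta^2,\ \|x_n-z\|^2-2\varepsilon\alpha_n\}.$$

Since $\sum\alpha_n=\infty$, we have $\|x_n-z\|\le\eta$ eventually. Hence $x_n\to z$. As $\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|$, the other two sequences converge to $z$ as well.

Suppose that $\langle Gz,q-z\rangle<0$ for some $q\in\Omega$. By (3.15), $\langle\Phi_n,x_{n+1}-q\rangle$ has a negative limit. Summing (3.3) then gives $\|x_n-q\|^2\to-\infty$, which is absurd. So $z$ solves (1.4), and strict pseudomonotonicity excludes a second solution.

Conversely, assume (a). Then (R) holds by Theorem 3.1(2). If $G$ is not strictly pseudomonotone, there are $x\ne y$ with $\langle Gy,x-y\rangle\ge0$ and $\langle Gx,y-x\rangle\ge0$. Let every $S_n$ be the projection onto the segment joining $x$ and $y$, and let $\alpha_n=1/n$. All orbits are bounded, because $\{w_n\}$ is bounded. But both $x$ and $y$ solve (1.4), contrary to (a). □

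It remains to decide when the orbits are bounded. For $\rho>0$ put

$$\mu(\rho)=\sup\frac1{m\rho^2}\sum_{k=1}^m\langle\Phi(v_{k-1},v_k),v_k\rangle.$$

The supremum is taken over all $m\ge1$ and all closed polygons $v_0,\dots,v_m=v_0$ with $\|v_k\|=\rho$. The *growth index* is $\mu_\infty=\liminf_{\rho\to\infty}\mu(\rho)$.

**Theorem 3.3.** *Let $f,B:H\to H$ be Lipschitz and let $\gamma>0$.*

1. *If $\mu_\infty<0$, then every orbit with admissible data is bounded.*
2. *If $\mu_\infty>0$, then there are admissible data with an unbounded orbit. They can be chosen to satisfy (1.3), with $\{\alpha_n\}$ nonincreasing and $r_n,\lambda_n$ constant.*

*Proof.* (1) Choose $\varepsilon>0$ and a sequence of radii $\rho\to\infty$ with $\mu(\rho)\le-\varepsilon$. All terms $o(1)$ below refer to this sequence. Fix $q\in\Omega$, and suppose that $a_n=\|x_n-q\|$ is unbounded. There is $K$ with $\|\Phi_n\|\le K(1+a_n)$ for all $n$.

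Fix $\delta\in(0,1)$. For $\rho>a_1$, let $l$ be the first index with $a_l\ge(1+\delta)\rho$, and let $k<l$ be the last index before it with $a_k\le\rho$. Since $a_{k+1}>\rho$, we have $k\to\infty$. By (3.2),

$$|a_n-\rho|\le(\delta+o(1))\rho\qquad(k\le n\le l).$$

Put $v_n=\rho(x_n-q)/a_n$ and $b_n=\rho^{-2}\langle\Phi(v_n,v_{n+1}),v_{n+1}\rangle$. For $k\le n<l$, each of the vectors $x_n-v_n$, $w_n-v_{n+1}$ and $x_{n+1}-q-v_{n+1}$ has norm at most $(\delta+o(1))\rho$. Hence, uniformly in these $n$,

$$\rho^{-2}\langle\Phi_n,x_{n+1}-q\rangle\le b_n+K_1\delta+o(1),$$

where $K_1$ does not depend on $\delta$ or $\rho$.

Any chain of consecutive $v_n$ becomes a closed polygon when one edge is added. So all interval sums of $b_n+\varepsilon$ are bounded above by a constant independent of $\rho$. With $s=\sum_{k\le n<l}\alpha_n$, Lemma 2.4 and (3.3) give

$$2\delta\le\rho^{-2}(a_l^2-a_k^2)\le2s\big(-\varepsilon+K_1\delta+o(1)\big)+o(1).$$

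This is impossible if $K_1\delta<\varepsilon$.

(2) Choose $\varepsilon>0$ and $\rho_0\ge1$ with $\mu(\rho)>\varepsilon$ for $\rho\ge\rho_0$. Choose $K$ such that $\|\Phi(x,w)\|\le K\rho$ whenever $\rho\ge1$ and $\|x\|,\|w\|\le2\rho$. Fix $m$ with $(m-1)\varepsilon\ge K+3$.

For $\rho\ge\rho_0$, take a polygon that witnesses $\mu(\rho)>\varepsilon$ and repeat it periodically. Some $m-1$ consecutive edges contribute at least $(m-1)\varepsilon\rho^2$. Thus there are unit vectors $d_1,\dots,d_m$, depending on $\rho$, such that

$$\sum_{i=1}^m\langle\Phi(\rho d_{i-1},\rho d_i),d_i\rangle\ge3\rho\quad\text{for every unit vector }d_0.\tag{3.16}$$

Put $h=1/(2Lm^2(K+1))$ and $h_j=h/\sqrt j$. Split the indices into consecutive blocks of length $m$, and let $\alpha_n=h_j$ on the $j$th block. The products $\prod_{i<j}(1+h_i)$ grow faster than any power of $j$. We may therefore choose $x_1$ such that

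$$\rho_j:=\|x_1\|\prod_{i<j}(1+h_i)\ge\max\{\rho_0,\ j/h_j^2\}\qquad(j\ge1).$$

Suppose that the $j$th block starts at $k$ and that $\rho=\|x_k\|\ge\rho_j$. Let $d_0=x_k/\rho$, take $d_1,\dots,d_m$ as in (3.16), and define

$$S_{k+i-1}x=\max\{\langle x,d_{i-1}\rangle-j,\,0\}\,d_i\qquad(1\le i\le m).$$

Since $j\le h_j^2\rho\le h_j\rho$, induction on $i$ shows that $w_{k+i-1}$ and $x_{k+i}$ lie within $i(K+1)h_j\rho\le\rho$ of $\rho d_i$. Hence

$$\langle x_{k+i},d_i\rangle\ge\langle x_{k+i-1},d_{i-1}\rangle-h_j^2\rho+h_j\langle\Phi(\rho d_{i-1},\rho d_i),d_i\rangle-2Lm(K+1)h_j^2\rho.$$

Summing over $i$ gives $\|x_{k+m}\|\ge(1+h_j)\rho\ge\rho_{j+1}$. So the construction continues, and the orbit is unbounded.

Each $S_n$ is nonexpansive and has $0$ as its only fixed point. On any bounded set, $S_n$ vanishes for large $n$. Thus (1.3) and (D2) hold with $S=0$. □

Theorems 3.2 and 3.3 give the following statements about all orbits.

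**Corollary 3.4.** *Let $f,B:H\to H$ be Lipschitz and let $\gamma>0$.*

1. *Suppose that $\mu_\infty\neq0$. All orbits with admissible data converge strongly to the unique solution of (1.4) if and only if $\mu_\infty<0$, (R) holds, and $B-\gamma f$ is strictly pseudomonotone.*
2. *All orbits with admissible data and bounded $C$ converge strongly to the unique solution of (1.4) if and only if (R) holds and $B-\gamma f$ is strictly pseudomonotone.*

*Proof.* Only the necessity in (2) needs comment. In the counterexamples used for Theorem 3.2, replace $C=H$ by a closed ball containing the orbit and $\Omega$. Since $F=0$, we have $T_r=P_C$, so the orbit and $\Omega$ are unchanged. □

In finite dimensions, (R) need only be tested on exact orbits of orthogonal operators.

**Corollary 3.5.** *If $\dim H<\infty$, then (R) holds if and only if*

$$\lim_N\frac1N\sum_{n<N}\big\langle\gamma f(c+Q^nv)-B(c+Q^{n+1}v),Q^{n+1}v\big\rangle<0\tag{3.17}$$

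*for all $c$, all $v\ne0$ and all orthogonal $Q$ with $\operatorname{Fix}Q=\{0\}$. For $H=\mathbb R$, this means that $B+\gamma f$ is strictly increasing.*

*Proof.* The limit in (3.17) exists, being a Haar integral over the compact group generated by $Q$. So (R) implies (3.17).

Conversely, assume (3.17), and let (1.5) exist for a rotation sequence. A weak cluster point $\nu$ of its empirical measures is a $Q$-invariant probability measure on a sphere, and (1.5) equals $\int\langle\Phi(c+v,c+Qv),Qv\rangle\,d\nu(v)$. By invariance and dominated convergence, this is the integral of the left side of (3.17), which is negative.

For $H=\mathbb R$, the only choice is $Q=-I$. The left side of (3.17) is then $-\frac v2[(B+\gamma f)(c+v)-(B+\gamma f)(c-v)]$. □

The next corollary contains [5, Theorem 3.2] for $\lambda<2\alpha$.

**Corollary 3.6** (compare [5, 7, 10, 12]). *Let $B$ be Lipschitz and $\bar\gamma$-strongly monotone, and let $(\gamma/\bar\gamma)f$ be a Meir–Keeler contraction, as it is under (1.1). Then every orbit with admissible data converges strongly to the unique solution of (1.4).*

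*Proof.* By [7, Proposition 2], for each $\rho>0$ there is $k_\rho<1$ such that $\gamma\|f(x)-f(y)\|\le k_\rho\bar\gamma\|x-y\|$ whenever $\|x-y\|\ge\rho$. Hence $G$ is strictly monotone, and

$$\langle\Phi(c+v,c+w)-\Phi(c,c),w\rangle\le-(1-k_\rho)\bar\gamma\rho^2\qquad(\|v\|=\|w\|=\rho).$$

By Lemma 2.5, the constant vector $\Phi(c,c)$ contributes nothing to (1.5). So (R) holds. For $\rho\ge1$ we may take $k_\rho=k_1$, which gives $\mu_\infty<0$. Now apply Corollary 3.4. □

The criterion also covers nonlinear terms for which $B-\gamma f$ is not monotone.

**Example 3.7.** Let $H$ be arbitrary, $B=I$, $\gamma=1$, $1<\beta<2$ and $0<\eta<(2-\beta)/24$. Define

$$\varphi(t)=\beta\min\{\max\{t-1,0\},\eta\},\qquad f(x)=\varphi(\|x\|)\frac{x}{\|x\|},\qquad f(0)=0.$$

The Lipschitz constant of $f$ is $\beta$. The mapping $I-f$ is not monotone, since it decreases along rays in the shell $1<\|x\|<1+\eta$. It is strictly pseudomonotone, because $x-f(x)$ is a positive multiple of $x$. As $f$ is bounded, $\mu_\infty=-1$.

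We verify (R), using again that constant vectors contribute nothing to (1.5). If $\rho>\beta\eta$, then (1.5) is at most $\beta\eta\rho-\rho^2<0$. If $\rho\le\beta\eta$ and $\|c\|\le1/2$, it equals $-\rho^2$.

In the remaining case put $e=c/\|c\|$ and $s_n=\langle v_n,e\rangle$. Then

$$\big|\|c+v_n\|-\|c\|-s_n\big|\le\rho^2,\qquad\Big\|\frac{c+v_n}{\|c+v_n\|}-e\Big\|\le4\rho.$$

So $f(c+v_n)-f(c)$ lies within $12\eta\rho$ of $\beta_ns_ne$ for some $\beta_n\in[0,\beta]$. Therefore

$$\langle f(c+v_n)-f(c),v_{n+1}\rangle\le\frac\beta4(s_n+s_{n+1})^2+12\eta\rho^2.$$

Along a subsequence, $N^{-1}\sum_{n\le N}v_n\otimes v_n$ converges in the weak operator topology to a positive operator $\Sigma$, with trace at most $\rho^2$ and $Q\Sigma Q^*=\Sigma$. Along the same subsequence, the means of $(s_n+s_{n+1})^2$ tend to $\langle\Sigma'e,e\rangle$, where $\Sigma'=(I+Q)\Sigma(I+Q^*)$.

The operator $\Sigma'$ is positive, commutes with $Q$, and has trace at most $4\rho^2$. None of its nonzero eigenvalues is simple. Indeed, an eigenvector $u$ for a simple eigenvalue satisfies $Qu=-u$, and hence $\Sigma'u=0$. Thus $\|\Sigma'\|\le2\rho^2$, and (1.5) is at most $(\beta/2+12\eta-1)\rho^2<0$.

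By Corollary 3.4, every orbit with admissible data converges strongly. Its limit is $P_\Omega0$.

**Remark 3.8.** The value $\lambda=2\alpha$, allowed in [5], has to be excluded. Take $H=\mathbb R$, $F=0$, $M=0$, $A=I$, $\alpha=1$, $\lambda=2$, $S_n=-I$, $B=I$, $\gamma=1$ and $f\equiv1$. Then $\Omega=\{0\}$, but $x_{n+1}=\alpha_n+(1-\alpha_n)x_n\to1$.

## References

[1] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.*, vol. 241, pp. 46–55, 2000.

[2] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 318, pp. 43–52, 2006.

[3] S. Plubtieng and R. Punpaeng, "A general iterative method for equilibrium problems and fixed point problems in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 336, pp. 455–469, 2007.

[4] J.-W. Peng, Y. Wang, D. S. Shyu, and J.-C. Yao, "Common solutions of an iterative scheme for variational inclusions, equilibrium problems, and fixed point problems," *J. Inequal. Appl.*, Article ID 720371, 2008.

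[5] S. Plubtieng and W. Sriprad, "A viscosity approximation method for finding common solutions of variational inclusions, equilibrium problems, and fixed point problems in Hilbert spaces," *Fixed Point Theory Appl.*, 2009.

[6] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.*, vol. 67, pp. 2350–2360, 2007.

[7] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *J. Math. Anal. Appl.*, vol. 325, pp. 342–352, 2007.

[8] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981.

[9] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

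[10] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Anal.*, vol. 73, pp. 689–694, 2010.

[11] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[12] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Some iterative methods for finding fixed points and for solving constrained convex minimization problems," *Nonlinear Anal.*, vol. 74, pp. 5286–5302, 2011.

[13] N. Ogura and I. Yamada, "Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping," *Numer. Funct. Anal. Optim.*, vol. 24, pp. 129–135, 2003.

[14] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable W-mapping systems," arXiv:2612.42517.

[15] Y. J. Cho, S. M. Kang, and H. Zhou, "Some control conditions on iterative methods," *Comm. Appl. Nonlinear Anal.*, vol. 12, pp. 27–34, 2005.

[16] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bull. Amer. Math. Soc.*, vol. 78, pp. 206–208, 1972.

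[17] M. Edelstein, "On non-expansive mappings of Banach spaces," *Proc. Cambridge Philos. Soc.*, vol. 60, pp. 439–447, 1964.

[18] M. Viana and K. Oliveira, *Foundations of Ergodic Theory*, Cambridge University Press, 2016.

[19] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.*, vol. 6, pp. 117–136, 2005.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[21] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris Sér. A-B*, vol. 280, pp. A1511–A1514, 1975.
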